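\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Tbf}{\mathbf{T}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\dbf}{\mathbf{d}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\zerobf}{\mathbf{0}}
\newcommand{\Rbb}{\mathbb{R}}
\DeclareMathOperator{\viol}{viol}
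\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{A Stable Crossover Algorithm for Inexact LP Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crossover turns a solution of a linear program (LP) into an optimal basis. Its classical theory assumes an exact solution, which first-order and interior point methods do not provide. The usual procedures can amplify the input error exponentially, even when the constraint matrix is well conditioned. We show that this amplification can be avoided on every LP. Given a primal-dual pair with $n$ variables, norm at most $R$ and residual at most $\epsilon$, our deterministic algorithm makes $O(nL)$ pivots, where $L=\log_2(2nR/\epsilon)$. It returns a basis whose basic solution, computed from the original data, has total primal and dual infeasibility $O(n^2L\sqrt{\epsilon R})$. The entries of its tableau are at most $\poly(n,L)R/\epsilon$. No condition number or nondegeneracy assumption enters these bounds, and the LP need not even be exactly feasible. In both bounds the dependence on $\epsilon$ is optimal up to logarithmic factors. The pivots can be carried out with numbers of $O(L^2)$ bits. The analysis rests on the fact that a blocked primal push, followed by a blocked dual push of the same variable, increases the determinant of the basis.
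\end{abstract}

\section{Introduction} \label{sec:intro}

Large linear programs (LPs) are usually solved by interior point methods (IPMs) or, increasingly, by first-order methods such as the primal-dual hybrid gradient method (PDHG) \citep{chambolle2011,applegate2021}. Both return approximate solutions. Warm starts, cutting planes and sensitivity analysis need a basis, so solvers append a crossover step.

The theoretical foundation of this step is the theorem of \citet{megiddo1991}: an optimal primal-dual pair can be converted into an optimal basis with $O(n)$ pivots, where $n$ is the number of variables. \citet{liu2024} showed that the pivots can be replaced by at most $n$ moves along the spiral rays of PDHG. Both guarantees require the input to be exactly optimal, and the requirement matters in practice. On 100 NETLIB instances, the method of \citet{liu2024} finds a primal-dual optimal basis in 95 cases at input tolerance $10^{-8}$, but in only 76 cases at tolerance $10^{-6}$. \citet{rothberg2026} also notes that the theory assumes exact solutions, and reports that crossover typically fails by ending at a basis with substantial primal or dual infeasibility.

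It is easy to obtain an optimal basis of a \emph{nearby} LP: shift the right-hand side and the cost until the given pair becomes optimal, and then apply Megiddo's algorithm. When the shifts are removed, however, they are multiplied by the inverse of the basis matrix, over which the algorithm has no control. This leaves a basic question.
\begin{quote}
Does a nearly optimal solution always lead to a basis that is nearly optimal for the original LP, and can such a basis be found with about as many pivots as in the exact case?
\end{quote}

Our first contribution is a positive answer for every LP (Theorem~\ref{thm:main} and Corollary~\ref{cor:sqrt}). From a pair with norm at most $R$ and residual at most $\epsilon$, we obtain with $\widetilde O(n)$ pivots a basis for which
\[
    \text{primal and dual infeasibility}\ \le\ \widetilde O(n^2)\sqrt{\epsilon R},
    \qquad
    \text{largest tableau entry}\ \le\ \widetilde O(\poly(n))\,\frac{R}{\epsilon}.
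\]
The bounds do not involve the constraint matrix, the bit length of the data, or the distance to degeneracy. The same basis remains nearly optimal when the right-hand side and the cost are perturbed by $\epsilon/\widetilde O(\poly(n))$. To our knowledge, even the existence of such a basis is new. It does not follow from solving the LP exactly, since the LP may be slightly infeasible, or its only optimal basis may be arbitrarily ill conditioned. As consequences, we obtain a guarantee for crossover from PDHG iterates that does not wait for the active set to be identified (Corollary~\ref{cor:pdhg}), and a crossover that runs in polylogarithmic precision (Theorem~\ref{thm:bits}).

Our second contribution is that both exponents of $\epsilon$ are optimal (Proposition~\ref{prop:lower}). Thus, apart from factors that are polynomial in the dimension and the number of digits, passing from a solution to a basis costs exactly half of the correct digits in the worst case.

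\paragraph{Organization of the paper.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:inexact} formulates the problem and shows what can go wrong. Section~\ref{sec:cross} gives the algorithm, its guarantees and their consequences. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\paragraph{Notations.}
Vectors and matrices are bold, and their entries are written $x_i$ and $T_{ij}$. For an index set $J$, the symbols $\xbf_J$ and $\Abf_J$ denote the corresponding subvector and column submatrix. We write $[n]=\{1,\dots,n\}$ and $a^-=\max\{-a,0\}$. Negative parts, minima and inequalities of vectors are taken entrywise. For a matrix, $\|\cdot\|_2$ is the operator norm and $\dagger$ denotes the pseudoinverse. A power of two is a number $2^k$ with $k\in\mathbb Z$. The symbol $\widetilde O$ hides powers of $\log(2nR/\epsilon)$. All implied constants are absolute.

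\subsection{Related Work} \label{sec:related}

\paragraph{Crossover.}
The primal and dual pushes that we use come from \citet{megiddo1991}. They were developed for IPM solutions by \citet{bixby1994} and \citet{andersen1996}, and \citet{beling1998} used fast matrix multiplication to speed up the search for basic solutions. \citet{ge2025} and \citet{liu2024} proposed variants based on random perturbations. The last paper, whose experiments show the effect of inexact input on its algorithm, is our starting point.

\paragraph{Identification from approximate solutions.}
A sufficiently accurate IPM iterate determines the optimal face \citep{mehrotra1993} or an optimal basis \citep{vavasis1996}, and exact solutions can be assembled from repeated approximate solves \citep{dadush2020}. The accuracy or the work required there depends on the bit length or on a condition number that ranges over all bases. PDHG also identifies its final active set after finitely many iterations \citep{lu2023,liu2026}, but the bounds in these papers deteriorate as the limit approaches degeneracy. Our algorithm does not need the optimal face to be identifiable from its input.

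\paragraph{Stable pivoting.}
Several ingredients of our algorithm are classical. Accepting a small infeasibility to avoid a small pivot goes back to \citet{harris1973}; see also \citet{gill1989}. Line searches that pass the breakpoints of a piecewise linear function appear in \citet{fourer1985}. A sequence of pivots driven by one violated complementarity condition is the idea behind the method of \citet{lemke1965}. Exchanging columns to increase a determinant is the standard way to find a well-conditioned basis \citep{knuth1985,gu1996}, and \citet{schork2020} use it inside an IPM. The new point here is that the determinant can also pay for the removal of complementarity violations.

\section{Crossover from Inexact Solutions} \label{sec:inexact}

We consider the LP and its dual
\begin{equation} \label{eq:lp}
    \min\{\cbf^\top\xbf:\ \Abf\xbf=\bbf,\ \xbf\ge\zerobf\},
    \qquad
    \max\{\bbf^\top\ybf:\ \Abf^\top\ybf+\sbf=\cbf,\ \sbf\ge\zerobf\},
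\end{equation}
where $\Abf\in\Rbb^{m\times n}$ has rank $m\ge1$. Neither problem is assumed to be feasible.

\subsection{Preliminaries}

We call $(\xbf,\sbf)$ a \emph{pair} if $\Abf\xbf=\bbf$ and $\sbf=\cbf-\Abf^\top\ybf$ for some $\ybf$. Signs are unrestricted, so one least squares projection turns the output of any solver into a pair. A pair is optimal if and only if $\min\{\xbf,\sbf\}=\zerobf$. We call $\|\min\{\xbf,\sbf\}\|_1$ its \emph{residual} and $\|\xbf\|_1+\|\sbf\|_1$ its \emph{norm}.

A \emph{basis} is a set $B\subseteq[n]$ of size $m$ with $\Abf_B$ nonsingular. Its complement is $N$, and its \emph{tableau} is $\Tbf=\Abf_B^{-1}\Abf_N$, indexed by $B\times N$. There is exactly one pair $(\xbf^B,\sbf^B)$ with $\xbf^B_N=\zerobf$ and $\sbf^B_B=\zerobf$, and the set of all pairs is described by
\begin{equation} \label{eq:tableau}
    \xbf_B=\xbf^B_B-\Tbf\xbf_N,\qquad \sbf_N=\sbf^B_N+\Tbf^\top\sbf_B .
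\end{equation}
The tableau measures how much worse the basis is conditioned than $\Abf$ itself, because $\|\Abf_B^{-1}\|_2\le(1+\|\Tbf\|_2)\|\Abf^\dagger\|_2$. The \emph{volume} of the basis is
\begin{equation} \label{eq:vol}
    \vol(B)=\frac{|\det\Abf_B|}{\sqrt{\det(\Abf\Abf^\top)}}=\det(\Ibf+\Tbf\Tbf^\top)^{-1/2}\le1 .
\end{equation}
A \emph{pivot} on $(i,j)\in B\times N$ with $T_{ij}\ne0$ replaces $i$ by $j$ in the basis. It multiplies the volume by $|T_{ij}|$.

\begin{definition}[Violation of a basis and error of a pair]
We set
\[
    \viol(B)=\|(\xbf^B)^-\|_1+\|(\sbf^B)^-\|_1,
    \qquad
    \err(\xbf,\sbf)=\|\xbf^-\|_1+\|\sbf^-\|_1+\sum_{i=1}^n\sqrt{|x_is_i|}.
\]
\end{definition}

The violation is the total infeasibility that a simplex code finds when it loads $B$ with the original data. It is zero exactly when $B$ is optimal.

\subsection{Amplification of the Input Error}

A crossover that treats a nearly optimal pair as optimal can lose all of its accuracy.

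\begin{example}[Exponential amplification] \label{ex:chain}
For $d\ge3$, consider
\[
\begin{aligned}
    \min\ \ & p+q\\
    \mathrm{s.t.}\ \ & z_1+p-q=0,\qquad z_{k+1}-2z_k=0\quad(1\le k\le d-2),\qquad z_d-2z_{d-1}=-1,\\
    & p,q,z_1,\dots,z_d\ge0 .
\end{aligned}
\]
Take $z_k=2^{k+1-d}$ for $k<d$, $z_d=1$, $p=0$, $q=2^{2-d}$ and $\ybf=\zerobf$. This pair is primal and dual feasible, and its duality gap is $2^{2-d}$. The dual slacks of $p$ and $q$ are $1$, and the others are $0$. The only basis made of columns with zero slack is $\{z_1,\dots,z_d\}$. Its basic solution has $z_1=\dots=z_{d-1}=0$ and $z_d=-1$.
\end{example}

Once $q$ is rounded to zero, the procedures of \citet{megiddo1991} and \citet{liu2024} return this basis. The constraint matrix is not to blame. Its norm is at most $3$, and the columns of $p,z_1,\dots,z_{d-1}$ form a bidiagonal matrix whose inverse has norm at most $2$.

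Some loss is unavoidable, whichever algorithm is used.

\begin{prop}[Limits of crossover] \label{prop:lower}
For $t\in(0,\frac12]$, $\gamma\in[0,\frac12]$ and $\beta\in\{0,t^2\}$, consider
\begin{equation} \label{eq:lower}
    \min\{x_1:\ x_1+tx_4-\gamma x_5=-\beta,\ \ x_2-tx_3+x_4=-t,\ \ \xbf\ge\zerobf\}.
\end{equation}
The singular values of the constraint matrix lie in $[1,2]$, and there is a pair with residual $\beta$ and norm at most $3$.
\begin{enumerate}
    \item[(a)] If $\beta=t^2$ and $\gamma=0$, then every basis has violation at least $t$.
    \item[(b)] If $\beta=t^2$ and $\gamma>0$, then the LP has an optimal solution. Only one basis has violation less than $t$. It has a basic variable equal to $t^2/\gamma$ and a tableau entry of absolute value $1/\gamma$.
    \item[(c)] If $\beta=\gamma=0$, then only one basis has violation less than $t$. It has a tableau entry $1/t^2$.
\end{enumerate}
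\end{prop}
See Appendix~\ref{apdx:lower} for the proof.

Put $\epsilon=t^2$. By (a), a residual $\epsilon$ cannot guarantee a violation below $\sqrt\epsilon$. By (b), with $\gamma\to0$, the same holds for solvable LPs if the basic solution or the tableau is to be bounded in terms of $\epsilon$, $R$ and $n$. By (c), a violation below $\sqrt\epsilon$ can force a tableau entry $1/\epsilon$. The next section attains both limits at once.

\section{A Stable Crossover} \label{sec:cross}

The following informal calculation explains the design. Let $j$ be nonbasic, with $x_js_j$ small but not zero, and suppose that we tolerate changes smaller than $\tau$ in the other variables. We push $x_j$ toward zero. A basic variable can block this push only if it would change by at least $\tau$, so the resulting pivot has absolute value at least $\tau/|x_j|$. Now $j$ is basic, and we push $s_j$ toward zero. If this push is blocked too, the pivot has absolute value at least $\tau/|s_j|$, and $j$ is nonbasic again.

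One of these two pivots may be tiny, and $j$ seems to be back where it began. But together the pivots multiply the volume by at least
\[
    \frac{\tau^2}{|x_js_j|}.
\]
If $\tau$ is well above $\sqrt{|x_js_j|}$, this cannot happen often, because the volume never exceeds $1$. To make this precise, we must also keep the infeasibilities and the other products $x_is_i$ from growing. We do so with a second potential.

\subsection{Crossover Framework}

The input is a pair $(\xbf,\sbf)$ and numbers $E,R>0$ with
\begin{equation} \label{eq:input}
    E\ge\err(\xbf,\sbf),\qquad R\ge\max\{E,\ \|\xbf\|_1+\|\sbf\|_1\}.
\end{equation}
We use the parameters
\begin{equation} \label{eq:param}
    \ell=\log_2\frac{2nR}{E},\quad K=\lceil10n\ell\rceil,\quad \lambda=6nK,\quad \Delta=\lambda E,\quad \bar R=\max\{R,\Delta\},\quad \Gamma=\frac{34K\bar R}{E}.
\end{equation}
Here $K$ will bound the number of steps, and $\Delta$ is the order of the final violation.

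The algorithm maintains a pair, a basis $B$ with tableau $\Tbf$, and a set $U\subseteq[n]$ of \emph{open} indices. The other indices are \emph{closed}, and they satisfy
\begin{equation} \label{eq:closed}
    s_i=0\quad(i\in B\setminus U),\qquad x_j=0\quad(j\in N\setminus U).
\end{equation}
When $U$ is empty, the current pair is therefore $(\xbf^B,\sbf^B)$.

\paragraph{Scales.}
Each index $i$ has a scale $r_i$, which is a power of two. The scale of an open index does not change while the index stays open. The scales of closed indices are recomputed before each step:
\begin{equation} \label{eq:scale}
\begin{aligned}
    r_i&=\text{the least power of two that is at least }\max\{1,K|x_i|/E\} && (i\in B\setminus U),\\
    1/r_j&=\text{the least power of two that is at least }\max\{1,K|s_j|/E\} && (j\in N\setminus U).
\end{aligned}
\end{equation}
Initially all indices are open. To initialize $r_i$, project $\sqrt{|x_i|/|s_i|}$ onto the interval $[E/R,R/E]$ and take a power of two within a factor $\sqrt2$ of the result. Here $0/0=1$, and $a/0=\infty$ for $a>0$.

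\paragraph{Potentials.}
The first potential controls the infeasibility, the norm, and the complementarity of the open indices:
\begin{equation} \label{eq:phi}
    \Phi=\|\xbf^-\|_1+\|\sbf^-\|_1+\frac{\Delta}{\bar R}\big(\|\xbf\|_1+\|\sbf\|_1\big)+\lambda\sum_{i\in U}\Big(\frac{|x_i|}{r_i}+r_i|s_i|\Big).
\end{equation}
The second is the volume, discounted for the small pivots that the open indices may still require:
\begin{equation} \label{eq:psi}
    \Psi=\frac{\vol(B)}{\prod_{i=1}^n g_i},
    \qquad
    g_i=\begin{cases}
        1, & i\notin U,\\
        \lambda\max\{1,1/r_i\}, & i\in U\cap B,\\
        \lambda\max\{1,r_i\}, & i\in U\cap N.
    \end{cases}
\end{equation}
There are three kinds of steps. Each at least doubles $\Psi$ and increases $\Phi$ only slightly.

\paragraph{Primal push.}
For $j\in U\cap N$, consider the line of pairs on which $x_j$ is replaced by $t$, and $x_i$ is replaced by $x_i+T_{ij}(x_j-t)$ for $i\in B$. Call a row $i\in B$ \emph{admissible} if $|T_{ij}|\,r_jg_i\ge2$. The \emph{candidates} are $t=0$ and, for each admissible row $i$, the value of $t$ at which $x_i$ vanishes. We move to a candidate with the smallest value of $\Phi$. If it is $t=0$, we close $j$. Otherwise it belongs to an admissible row $i$; we pivot on $(i,j)$ and close $i$, while $j$ stays open. The move may go away from $t=0$, and it may carry basic variables through zero.

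\paragraph{Dual push.}
For $i\in U\cap B$, consider the line on which $s_i$ is replaced by $t$, and $s_j$ is replaced by $s_j+T_{ij}(t-s_i)$ for $j\in N$. Call a column $j\in N$ \emph{admissible} if $|T_{ij}|\,g_j/r_i\ge2$. The candidates are $t=0$ and, for each admissible column $j$, the value of $t$ at which $s_j$ vanishes. We move to a candidate with the smallest value of $\Phi$. If it is $t=0$, we close $i$. Otherwise it belongs to an admissible column $j$; we pivot on $(i,j)$ and close $j$, while $i$ stays open.

The two pushes move $\xbf$ along the kernel of $\Abf_{B\cup\{j\}}$ and $\ybf$ along the kernel of $\Abf_{B\setminus\{i\}}^\top$. These lines contain the spiral ray directions of \citet{liu2024} for the same column sets.

\paragraph{Exchange.}
If
\begin{equation} \label{eq:exchange}
    |T_{ij}|\ge2\lambda^2r_i/r_j,
\end{equation}
we may pivot on $(i,j)$ without moving the pair. Both indices become open, with their current scales. This step keeps the basis well conditioned.

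\begin{algorithm}[!ht]
    \caption{Stable Crossover} \label{alg:cross}
    \KwData{The LP \eqref{eq:lp}.}
    \KwIn{A pair $(\xbf,\sbf)$ and numbers $E,R$ satisfying \eqref{eq:input}.}
    \KwOut{A basis $B$.}
    Find a basis $B$ whose tableau entries have absolute value at most $2$\;
    Set $U\leftarrow[n]$ and initialize the scales\;
    \While{true}{
        Recompute the scales of the closed indices by \eqref{eq:scale}\;
        \uIf{some $(i,j)\in B\times N$ satisfies \eqref{eq:exchange}}{
            Make an exchange on such an $(i,j)$ with the largest $|T_{ij}|$\;
        }
        \uElseIf{$U\cap N\ne\emptyset$}{
            Make a primal push of any $j\in U\cap N$\;
        }
        \uElseIf{$U\cap B\ne\emptyset$}{
            Make a dual push of any $i\in U\cap B$\;
        }
        \Else{\Return $B$\;}
    }
\end{algorithm}

\paragraph{Complexity results.}
The complete method is Algorithm~\ref{alg:cross}. Its guarantees are the main result of the paper.

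\begin{theorem}[Stable crossover] \label{thm:main}
Let $(\xbf,\sbf)$ be a pair, let $E,R>0$ satisfy \eqref{eq:input}, and define the parameters by \eqref{eq:param}. Algorithm~\ref{alg:cross} stops after fewer than $K=O(n\ell)$ steps, each of which makes at most one pivot. Including the initial basis, it uses $O(mn^2\ell)$ operations. The basis $B$ that it returns has the following properties.
\begin{enumerate}
    \item[(i)] $\viol(B)\le17\Delta=O(n^2\ell E)$.
    \item[(ii)] $\|\xbf^B\|_1+\|\sbf^B\|_1\le17\bar R$, and every entry of the tableau of $B$ has absolute value less than $\Lambda:=2\lambda^2\Gamma^2$.
    \item[(iii)] If $\|\ubf\|_1,\|\vbf\|_1\le E/(4\lambda^2\Gamma K)$, then the violation of $B$ for the LP with data $(\Abf,\ \bbf+\Abf\ubf,\ \cbf+\vbf)$ is at most $35\Delta$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{apdx:main} for the proof. In terms of the residual, the theorem reads as follows.

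\begin{corollary}[Square-root law] \label{cor:sqrt}
Suppose that a pair has residual at most $\epsilon$ and norm at most $R$, where $0<\epsilon\le R$, and let $L=\log_2(2nR/\epsilon)$. Then $O(nL)$ pivots produce a basis $B$ with
\[
    \viol(B)=O\big(n^2L\sqrt{\epsilon R}\big),\qquad \max_{i,j}|T_{ij}|\le\poly(n,L)\,\frac R\epsilon .
\]
The bound on the violation holds simultaneously for all data $(\Abf,\bbf+\Abf\ubf,\cbf+\vbf)$ with $\|\ubf\|_1,\|\vbf\|_1\le\epsilon/\poly(n,L)$.
\end{corollary}
See Appendix~\ref{apdx:cor} for the proof.

\subsection{Practical Consideration}

We now apply the theorem to the output of specific solvers, and then turn to rounding.

\paragraph{Input from PDHG.}
With step size $\eta$, PDHG iterates
\[
    \xbf^{(k)}=\max\{\zerobf,\ \xbf^{(k-1)}-\eta(\cbf-\Abf^\top\ybf^{(k-1)})\},\qquad
    \ybf^{(k)}=\ybf^{(k-1)}+\eta\big(\bbf-\Abf(2\xbf^{(k)}-\xbf^{(k-1)})\big).
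\]
Its sublinear rate does not depend on Hoffman constants or on degeneracy, and neither does Theorem~\ref{thm:main}. Crossover can therefore be started while PDHG is still changing its active set.

\begin{corollary} \label{cor:pdhg}
Suppose that $\|\Abf\|_2=1$ and that \eqref{eq:lp} has an optimal solution $(\xbf^*,\ybf^*)$. Let $\kappa=\|\Abf^\dagger\|_2$, and let $D>0$ bound both $\|(\xbf^*,\ybf^*)\|_2$ and $\|\cbf\|_2$. Run $k\ge\kappa^2$ iterations of PDHG from the origin with $\eta=\frac12$, and project $\xbf^{(k)}$ onto $\{\xbf:\Abf\xbf=\bbf\}$. Then $O(n\log(2nk))$ pivots produce a basis with violation
\[
    O\Big(n^{5/2}D\,(\kappa^2/k)^{1/4}\log(2nk)\Big).
\]
\end{corollary}
See Appendix~\ref{apdx:cor} for the proof. The number $\kappa$ is the condition number of $\Abf$ itself; no submatrix is involved.

\paragraph{Input from IPMs.}
If $\xbf,\sbf\ge\zerobf$ and the duality gap is $G>0$, we may take $E=\sqrt{nG}$. The violation is then $O(n^{5/2}\ell\sqrt G)$, and the norm of the pair enters only through the logarithm. Running the algorithm on the data $(\bbf/\omega,\omega\cbf)$, for any $\omega>0$, leaves $G$ unchanged. Up to the change in $\ell$, this multiplies the bound on the primal infeasibility by $\omega$ and divides the bound on the dual infeasibility by $\omega$.

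\paragraph{Feasibility problems and exact bases.}
If $\cbf=\zerobf$, we may take $\sbf=\zerobf$, so that $\err(\xbf,\sbf)=\|\xbf^-\|_1$. In this case no square root is lost. If the data are integers and all basis determinants are at most $H$ in absolute value, then Cramer's rule shows that a nonzero violation is at least $1/H$. The algorithm then returns an exactly optimal basis whenever $17\Delta<1/H$.

\paragraph{Finite precision.}
Exact pivoting on integer data produces numbers whose length can grow linearly with $m$. Algorithm~\ref{alg:cross} does not need such numbers. Scale $\bbf$ and $\cbf$ so that $E=1$, and take $R$ to be an integer. In the \emph{rounded algorithm}, all entries of $\Tbf$, $\xbf$ and $\sbf$ are truncated toward zero to multiples of $2^{-p}$ after the initialization and after every step. Each step is computed exactly from the stored numbers, and the tableau is never recomputed from $\Abf$.

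\begin{theorem} \label{thm:bits}
There is an absolute constant $C$ such that the following holds for $p=\lceil C\ell^2\rceil$. The rounded algorithm stops after fewer than $K$ steps, and all its stored numbers have $O(\ell^2)$ bits. It returns a basis $B$ of $\Abf$ with $\viol(B)\le18\Delta$ for the original data, and the exact tableau of $B$ has entries of absolute value at most $\Lambda+1$.
\end{theorem}
See Appendix~\ref{apdx:bits} for the proof.

\section{Conclusions and Discussions} \label{sec:conclusion}

Megiddo's theorem has a counterpart for inexact input that holds for every LP. A nearly optimal pair yields a nearly optimal basis, with a polynomially bounded tableau, after a number of pivots that exceeds the exact count by a logarithmic factor. The worst-case loss of accuracy is a square root, and it does not depend on the conditioning of the LP.

Three questions remain. First, we have determined the exponents of $\epsilon$, but not those of $n$. The factor $n^2\ell$ comes from allowing every row to contribute the largest possible error in every step, and we do not know how far it can be reduced. Second, the number of pivots grows with $\log(R/E)$, so the algorithm is not strongly polynomial, whereas Megiddo's algorithm is. Third, the results are theoretical. The parameters in \eqref{eq:param} are too conservative for the tolerances used in solvers, the exchange test scans the whole tableau, and we report no experiments. It would be useful to know whether alternating pushes with milder thresholds reduce the simplex cleanup that follows crossover from PDHG.

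\newpage
\appendix

\section{Proof of Proposition~\ref{prop:lower}} \label{apdx:lower}

\begin{proof}
The columns of the constraint matrix are
\[
    (1,0)^\top,\quad(0,1)^\top,\quad(0,-t)^\top,\quad(t,1)^\top,\quad(-\gamma,0)^\top .
\]
The matrix contains the identity and has squared Frobenius norm $3+2t^2+\gamma^2<4$, so its singular values lie in $[1,2]$. The vectors $\xbf=(-\beta,0,1,0,0)$ and $\sbf=(1,0,0,0,0)$ form a pair with residual $\beta$ and norm $2+\beta$.

If a basis does not contain the index $3$, its basic solution satisfies $x_2+x_4=-t$, so its violation is at least $t$. The bases that contain $3$ are the following.
\begin{itemize}
    \item The basis $\{1,3\}$ has $\ybf=(1,0)$ and $s_4=-t$. Its violation is at least $t$.
    \item The basis $\{3,4\}$ has $\ybf=\zerobf$, $x_4=-\beta/t$, $x_3=1-\beta/t^2$ and $T_{31}=1/t^2$. It is optimal if $\beta=0$, and it has violation $t$ if $\beta=t^2$.
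    \item The set $\{3,5\}$ is a basis only if $\gamma>0$. It then has $\ybf=\zerobf$, $x_3=1$, $x_5=\beta/\gamma$ and $T_{51}=-1/\gamma$, and it is optimal.
\end{itemize}
All three claims follow from this list.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}} \label{apdx:main}

By \eqref{eq:tableau}, every step takes a pair to a pair. Every step also preserves \eqref{eq:closed}. Indeed, a primal push of $j$ changes only $\xbf_B$ and the open coordinate $x_j$. The index that it closes ends up nonbasic with primal value zero, and an index that enters the basis stays open. The dual push is symmetric. An exchange does not move the pair, and it opens both indices whose status changes.

Note that $\ell\ge1$, $\lambda\ge60$ and $\Delta/\bar R\le1$. We first bound the potentials at the start.

\begin{lemma} \label{lem:init}
After the initialization, $\Phi\le6\Delta$ and $\Psi\ge2^{-9n\ell}$.
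\end{lemma}

\begin{proof}
Let $\hat r_i$ be the projection of $\sqrt{|x_i|/|s_i|}$ onto $[E/R,R/E]$. We claim that
\[
    \frac{|x_i|}{\hat r_i}+\hat r_i|s_i|\le2\sqrt{|x_is_i|}+\frac ER\big(|x_i|+|s_i|\big).
\]
If the projection leaves the value unchanged, the left side is $2\sqrt{|x_is_i|}$. If it lowers the value to $R/E$, then $\hat r_i|s_i|\le\sqrt{|x_is_i|}$ and $|x_i|/\hat r_i=(E/R)|x_i|$. The remaining case is symmetric. By \eqref{eq:input}, the right sides sum to at most $3E$. Passing from $\hat r_i$ to $r_i$ costs a factor of at most $\sqrt2$, so
\[
    \Phi\le E+\Delta+3\sqrt2\,\lambda E\le6\Delta .
\]

The diagonal entries of $\Ibf+\Tbf\Tbf^\top$ are at most $4n$. Hence $\vol(B)\ge(2\sqrt n)^{-n}$ by \eqref{eq:vol} and Hadamard's inequality. Moreover $g_i\le2\lambda R/E$ and $K\le11n\ell$. Therefore
\[
    \frac1n\log_2\frac1\Psi\le\log_2\frac{24n^{3/2}KR}{E}\le\log_2 264+\frac52\log_2n+\log_2\frac RE+\log_2\ell .
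\]
Since $\ell=1+\log_2n+\log_2(R/E)$, the first three terms sum to at most $8.1\ell$. The last term is at most $0.6\ell$.
\end{proof}

\begin{lemma} \label{lem:psi}
Every step multiplies $\Psi$ by at least $2$.
\end{lemma}

\begin{proof}
We use the identity $\max\{1,r\}/\max\{1,1/r\}=r$. By \eqref{eq:psi}, an open index $j$ that enters the basis and stays open multiplies $\Psi$ by $r_j$. An open index $i$ that leaves the basis and stays open multiplies $\Psi$ by $1/r_i$. An index that ends the step closed multiplies $\Psi$ by its previous value of $g$. A pivot on $(i,j)$ contributes the further factor $|T_{ij}|$.

A push that ends at $t=0$ closes an open index, so it gains a factor of at least $\lambda$. A primal push that ends with a pivot gains $|T_{ij}|r_jg_i$, and a dual push that ends with a pivot gains $|T_{ij}|g_j/r_i$. Both factors are at least $2$ by admissibility.

Now consider an exchange on $(i,j)$. If $i$ was open, it contributes $1/r_i$. If it was closed, then $r_i\ge1$ by \eqref{eq:scale}, and $g_i$ changes from $1$ to $\lambda r_i$. In both cases $i$ contributes at least $1/(\lambda r_i)$. If $j$ was open, it contributes $r_j$. If it was closed, then $r_j\le1$, and $g_j$ changes from $1$ to $\lambda/r_j$. In both cases $j$ contributes at least $r_j/\lambda$. The total gain is at least $|T_{ij}|r_j/(\lambda^2r_i)$, which is at least $2$ by \eqref{eq:exchange}.
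\end{proof}

The next lemma shows that little is lost by ignoring the pivots that are not admissible.

\begin{lemma} \label{lem:phi}
A push multiplies $\Phi$ by at most $1+1/K$. An exchange increases $\Phi$ by at most $2\Delta/K$.
\end{lemma}

\begin{proof}
Consider a primal push of $j$. Let $f(t)$ be the value of $\Phi$ on the line of the push, with $U$ held fixed, and put $w=\lambda/r_j$. The function $f$ is convex and piecewise linear. All terms of \eqref{eq:phi} are nonnegative and $j$ is open, so
\begin{equation} \label{eq:coercive}
    f(t)\ge w|t| .
\end{equation}
The terms that involve $x_j$ have their only breakpoint at $t=0$. For a row $i\in B$ with $T_{ij}\ne0$, the terms that involve $x_i$ have their only breakpoint where $x_i$ vanishes. There they increase the slope of $f$ by
\[
    |T_{ij}|\Big(1+\frac{2\Delta}{\bar R}\Big)\quad\text{if } i\notin U,
    \qquad\qquad
    |T_{ij}|\Big(1+\frac{2\Delta}{\bar R}+\frac{2\lambda}{r_i}\Big)\quad\text{if } i\in U .
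\]
In both cases the increase is at most $3g_i|T_{ij}|$. If the row is not admissible, the increase is therefore less than $6/r_j=w/(nK)$. All such rows together increase the slope by at most $w/K$.

Let $t^*$ be a minimizer of $f$, which exists by \eqref{eq:coercive}. Suppose that $t^*\ge0$; the other case is symmetric. Let $t'$ be the largest candidate in $[0,t^*]$. It exists because $0$ is a candidate. Every breakpoint in $(t',t^*]$ comes only from rows that are not admissible. The right derivative of $f$ at $t^*$ is nonnegative, so the slope of $f$ is at least $-w/K$ throughout $(t',t^*)$. With \eqref{eq:coercive}, this gives
\[
    f(t')\le f(t^*)+\frac wK\,t^*\le\Big(1+\frac1K\Big)f(t^*).
\]
The current pair lies on the line, so $f(t^*)$ is at most the current value of $\Phi$. The chosen candidate is at least as good as $t'$. The pivot does not affect $\Phi$, and closing an index cannot increase it. This proves the claim for a primal push.

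For a dual push of $i$, put $w=\lambda r_i$, so that \eqref{eq:coercive} holds again. A column $j$ increases the slope by $|T_{ij}|(1+2\Delta/\bar R)$ if it is closed, and by $|T_{ij}|(1+2\Delta/\bar R+2\lambda r_j)$ if it is open. This is at most $3g_j|T_{ij}|$. For a column that is not admissible it is less than $6r_i=w/(nK)$. The rest of the argument is unchanged.

An exchange changes $\Phi$ only by opening at most two indices. A closed basic index $i$ has $s_i=0$, so opening it adds $\lambda|x_i|/r_i\le\lambda E/K=\Delta/K$ by \eqref{eq:scale}. A closed nonbasic index $j$ has $x_j=0$, so opening it adds $\lambda r_j|s_j|\le\Delta/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We always have $\Psi\le1$. By Lemmas~\ref{lem:init} and~\ref{lem:psi}, the algorithm makes at most $9n\ell<K$ steps. By Lemmas~\ref{lem:init} and~\ref{lem:phi} and induction, after $k\le K$ steps we have
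\begin{equation} \label{eq:phibound}
    \Phi\le6\Delta(1+1/K)^k\le6e\Delta<17\Delta .
\end{equation}
Thus, throughout the run,
\begin{equation} \label{eq:bounds}
    \|\xbf^-\|_1+\|\sbf^-\|_1\le17\Delta,\qquad \|\xbf\|_1+\|\sbf\|_1\le17\bar R .
\end{equation}
The initial scales lie in $[E/(2R),2R/E]$. By \eqref{eq:scale} and \eqref{eq:bounds}, all scales that ever occur lie in $[1/\Gamma,\Gamma]$.

At termination $U$ is empty, so the current pair is $(\xbf^B,\sbf^B)$. Hence \eqref{eq:bounds} gives (i) and the first part of (ii). No exchange is available at termination, so
\begin{equation} \label{eq:final}
    |T_{ij}|<2\lambda^2r_i/r_j\le2\lambda^2\Gamma^2\qquad(i\in B,\ j\in N).
\end{equation}
This completes (ii).

For (iii), replacing $(\bbf,\cbf)$ by $(\bbf+\Abf\ubf,\cbf+\vbf)$ adds $\ubf_B+\Tbf\ubf_N$ to $\xbf^B_B$ and adds $\vbf_N-\Tbf^\top\vbf_B$ to $\sbf^B_N$. For $i\in B$ we have $1\le r_i\le2\max\{1,K|x^B_i|/E\}$ by \eqref{eq:scale}, and $|T_{ij}|\le2\lambda^2\Gamma r_i$ by \eqref{eq:final}. The change in $x^B_i$ therefore has absolute value at most
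\[
    2\lambda^2\Gamma r_i\|\ubf\|_1\le\frac{r_iE}{2K}\le\max\{E/K,\ |x^B_i|\}.
\]
So the new negative part is at most $2(x^B_i)^-+E/K$. In the same way, $|T_{ij}|\le2\lambda^2\Gamma/r_j$ shows that the new negative part of $s^B_j$ is at most $2(s^B_j)^-+E/K$ for $j\in N$. The new violation is at most $34\Delta+nE/K\le35\Delta$.

It remains to count operations, where computing a scale counts as one. The exchange test and the pivot cost $O(mn)$ per step. In a push, a minimizer of $f$ is found by weighted median selection among the breakpoints. By convexity, a best candidate is a nearest one on either side of this minimizer, so it is found with $O(n)$ operations.

The initial basis is found by the standard maximum volume argument \citep{knuth1985,gu1996}. Eliminate the rows of $\Abf$ in order, each time pivoting on a largest entry of the current row, scaling that entry to $1$, and clearing its column in the later rows. In the resulting matrix all entries have absolute value at most $1$, and the chosen columns have determinant $\pm1$. By Hadamard's inequality, their volume is within a factor $m^{m/2}$ of the largest volume of any basis. Now pivot on tableau entries of absolute value greater than $2$ until none is left. Each such pivot more than doubles the volume, so there are at most $\frac m2\log_2m$ of them. The initialization thus takes $O(n\ell)$ pivots, and the total cost is $O(mn^2\ell)$.
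\end{proof}

\section{Proofs of Corollaries~\ref{cor:sqrt} and~\ref{cor:pdhg}} \label{apdx:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Let $e_i=|\min\{x_i,s_i\}|$. Then $x_i^-+s_i^-\le2e_i$ and $|x_is_i|\le e_i(|x_i|+|s_i|)$. By the Cauchy--Schwarz inequality,
\[
    \err(\xbf,\sbf)\le2\epsilon+\sqrt{\epsilon R}\le3\sqrt{\epsilon R}.
\]
Apply Theorem~\ref{thm:main} with $E=3\sqrt{\epsilon R}$ and with $3R$ in place of $R$. Then $\ell\le L$, which gives the pivot count and the violation. Also $\bar R\le3\lambda R$, so $\Gamma\le34K\lambda\sqrt{R/\epsilon}$. It follows that $\Lambda=O(\lambda^4K^2R/\epsilon)$, and that the radius in (iii) is at least $3\epsilon/(136\lambda^3K^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pdhg}]
Write $\zbf^{(k)}=(\xbf^{(k)},\ybf^{(k)})$ and $\zbf^*=(\xbf^*,\ybf^*)$. When $\eta\|\Abf\|_2<1$, the PDHG map is firmly nonexpansive in the norm defined by
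\[
    \Mbf=\begin{bmatrix}\Ibf&\eta\Abf^\top\\ \eta\Abf&\Ibf\end{bmatrix},
\]
and $\zbf^*$ is a fixed point \citep{applegate2024}. In this norm the distances to $\zbf^*$ and the step lengths are nonincreasing, and the squared step lengths sum to at most $\|\zbf^*\|_\Mbf^2$. The eigenvalues of $\Mbf$ lie in $[\frac12,\frac32]$. Hence $\dbf=(\dbf_\xbf,\dbf_\ybf)=\zbf^{(k)}-\zbf^{(k-1)}$ satisfies $\|\dbf\|_2\le D\sqrt{3/k}$, and $\|\zbf^{(k)}\|_2\le(1+\sqrt3)D$.

Put $\sbf=\cbf-\Abf^\top\ybf^{(k)}$ and $\hat\sbf=2\dbf_\xbf+\cbf-\Abf^\top\ybf^{(k-1)}$. The primal update gives $\min\{\xbf^{(k)},\hat\sbf\}=\zerobf$. We also have
\[
    \hat\sbf-\sbf=2\dbf_\xbf+\Abf^\top\dbf_\ybf,\qquad \bbf-\Abf\xbf^{(k)}=2\dbf_\ybf+\Abf\dbf_\xbf ,
\]
and both vectors have Euclidean norm at most $3\|\dbf\|_2$. The projection $\xbf$ of $\xbf^{(k)}$ thus satisfies $\|\xbf-\xbf^{(k)}\|_2\le3\kappa\|\dbf\|_2$. Since $\kappa\ge1$, the pair $(\xbf,\sbf)$ has residual at most $6\kappa\sqrt n\,\|\dbf\|_2\le\epsilon:=11\kappa D\sqrt{n/k}$. Since $k\ge\kappa^2$, we have $\|\xbf\|_2\le8D$ and $\|\sbf\|_2\le4D$. So the pair has norm at most $R:=12\sqrt n\,D$, and $\epsilon\le R$. The claim follows from Corollary~\ref{cor:sqrt}.
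\end{proof}

\section{Proof of Theorem~\ref{thm:bits}} \label{apdx:bits}

\begin{proof}
Let $u=2^{-p}$ and $G=2\Lambda^3(4n)^{2+\ln K}$. The logarithms of $n$, $K$, $\bar R$, $\Gamma$ and $\Lambda$ are $O(\ell)$, so $\log G=O(\ell^2)$. By choosing $C$ large, we can make $u$ smaller than any fixed negative power of $nK\bar RG$. We write $\tilde\Tbf,\tilde\xbf,\tilde\sbf$ for the stored quantities.

\paragraph{Termination.}
Define both potentials from the stored quantities, with the volume given by $\det(\Ibf+\tilde\Tbf\tilde\Tbf^\top)^{-1/2}$. Each step is an exact step for an LP with constraint matrix $[\Ibf\ \ \tilde\Tbf]$, so Lemmas~\ref{lem:psi} and~\ref{lem:phi} apply to it.

Truncation toward zero preserves \eqref{eq:closed} and cannot increase $\Phi$. It changes the tableau by at most $nu$ in operator norm. The singular values of $[\Ibf\ \ \tilde\Tbf]$ are at least $1$, so one truncation divides $\Psi$ by at most $(1+nu)^m$. Hence $K+1$ truncations divide it by less than $2$. Since $K\ge9n\ell+1$, making $K$ steps would give $\Psi>1$. The algorithm therefore makes fewer than $K$ steps. As before, \eqref{eq:bounds} holds for the stored vectors, and all scales lie in $[1/\Gamma,\Gamma]$.

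\paragraph{Accuracy of the tableau.}
Let $W=\ker\Abf$ and $\tilde W=\{\dbf:\dbf_B=-\tilde\Tbf\dbf_N\}$. Measure the distance between subspaces by the operator norm of the difference of their orthogonal projections. For subspaces of equal dimension, this is the largest distance from a unit vector of one to the other. A pivot does not change $\tilde W$, and a truncation moves it by at most $nu$. Thus $\tilde W$ stays within $\theta:=Knu$ of $W$, and $\tilde W^\perp$ stays within $\theta$ of $W^\perp$.

Suppose that the stored entries are at most $2G$ in absolute value, and put $\nu=1+\|\tilde\Tbf\|_2\le1+2nG$. For large $C$ we have $2\nu^2\theta\le1$. Every $\dbf\in W$ is within $\theta\|\dbf\|_2$ of $\tilde W$, so
\[
    \|\dbf_B+\tilde\Tbf\dbf_N\|_2\le\nu\theta\|\dbf\|_2 .
\]
This gives $\|\dbf\|_2\le\nu\|\dbf_N\|_2+\nu\theta\|\dbf\|_2$, and hence $\|\dbf\|_2\le2\nu\|\dbf_N\|_2$. In particular, no nonzero vector of $W$ is supported on $B$. So $B$ is a basis of $\Abf$, and its exact tableau $\Tbf$ satisfies
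\begin{equation} \label{eq:close}
    \|\Tbf-\tilde\Tbf\|_2\le2\nu^2\theta\le1 .
\end{equation}

\paragraph{Growth of the tableau.}
We show that the stored entries never exceed $G$ in absolute value. The argument follows the growth bound of \citet{wilkinson1961} for complete pivoting.

Every pivot has absolute value at least $2/(\lambda\Gamma^2)\ge1/\Lambda$. So a step that starts with all entries below $\Lambda$ in absolute value ends with all entries at most $2\Lambda^3$. An entry of absolute value at least $\Lambda$ satisfies \eqref{eq:exchange}. So any other step is an exchange on a largest entry, and it at most doubles the largest absolute value.

Consider consecutive stored tableaux, with index sets $B_1,\dots,B_k$, whose largest absolute entries $q_1,\dots,q_k$ are all at least $\Lambda$, and suppose that the preceding tableau had all entries below $\Lambda$. Then $q_1\le2\Lambda^3$. By induction we may assume $q_1,\dots,q_{k-1}\le G$, so that $q_k\le2G$ and \eqref{eq:close} applies to all $k$ tableaux. Let $B_{k+1}$ result from the next exchange. The exact pivot that leads from $B_a$ to $B_{a+1}$ has absolute value at least $q_a/2$, and the exact tableau of $B_a$ has entries of absolute value at most $2q_a$.

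Fix $a\le k$ and put $h=k-a+1$. The ratio $|\det\Abf_{B_{k+1}}|/|\det\Abf_{B_a}|$ is the absolute value of a minor of order at most $h$ of the exact tableau of $B_a$. Therefore
\[
    \prod_{b=a}^k\frac{q_b}{2}\le(2nq_a)^h .
\]
Let $\mu_a$ be the mean of $\ln q_a,\dots,\ln q_k$. The last inequality says that $\mu_a\le\ln q_a+\ln(4n)$. For $a<k$ we have $h\mu_a=\ln q_a+(h-1)\mu_{a+1}$, and so
\[
    \mu_{a+1}-\mu_a=\frac{\mu_a-\ln q_a}{h-1}\le\frac{\ln(4n)}{k-a}.
\]
Summing over $a$ gives $\ln q_k=\mu_k\le\ln q_1+(2+\ln K)\ln(4n)\le\ln G$, which completes the induction. All stored numbers thus have $O(\ell^2)$ bits, and \eqref{eq:close} holds throughout the run.

\paragraph{The output.}
At termination the stored entries are below $\Lambda$ in absolute value. By \eqref{eq:close}, $B$ is a basis of $\Abf$, and its exact tableau has entries of absolute value at most $\Lambda+1$.

Each primal move lies in the current $\tilde W$, and it has Euclidean length at most $34\bar R$ by \eqref{eq:bounds}. Each truncation moves $\tilde\xbf$ by at most $nu$. The final $\tilde\xbf$ is therefore within $\zeta:=K(34\bar R\theta+nu)$ of $\{\xbf:\Abf\xbf=\bbf\}$. The dual moves lie in $\tilde W^\perp$, so the final $\tilde\sbf$ is within $\zeta$ of $\cbf+W^\perp$. Since $\tilde\xbf_N=\zerobf$ and $\tilde\sbf_B=\zerobf$, equation \eqref{eq:tableau} gives
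\[
    \|\xbf^B-\tilde\xbf\|_2\le(1+\|\Tbf\|_2)\zeta,\qquad \|\sbf^B-\tilde\sbf\|_2\le(1+\|\Tbf\|_2)\zeta .
\]
Hence $\viol(B)\le17\Delta+2\sqrt n\,\big(1+n(\Lambda+1)\big)\zeta$, which is at most $18\Delta$ for large $C$.
\end{proof}

\end{document}
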